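# EdgeRound: Sharp Rounding Guarantees for Integer Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A *risk score* is often built by scaling a logistic regression model and rounding its coefficients. The FasterRisk theorem of Liu et al. bounds the resulting loss by charging each coefficient separately. The Gram–Schmidt walk lets correlated features share one charge, but its bound ignores how close the coefficients already are to integers. We determine exactly how the two kinds of charge can be combined. A variance bound with one shared term and one concave term per coefficient holds for every coefficient vector *if and only if it holds when a single coefficient is fractional*. A deterministic algorithm attains the loss guarantee of every such bound, with no loss in constants. The guarantee is at most half of the FasterRisk bound on every instance, decays quadratically rather than linearly in the multiplier, and depends on an effective dimension. On explicit binary datasets with $p$ features, it improves on both the independent-rounding and Gram–Schmidt walk bounds by a factor of order $\sqrt p$.

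## 1 Introduction

*Risk scores* predict an outcome by adding a few integer point values and converting the total to a probability. FasterRisk [1] learns them by fitting a sparse logistic model, multiplying its coefficients by a number $m$, and rounding each one up or down. Figure 1 illustrates the last step.

| Feature | Scaled coefficient | Possible points |
|---|---|---|
| Age ≥ 50 | 1.50 | 1 or 2 |
| Age ≥ 52 | 0.50 | 0 or 1 |
| Smoker | 2.95 | 2 or 3 |

*Figure 1: An invented rounding problem. The first two errors can nearly cancel, because the features nearly agree. The third coefficient is nearly an integer.*

The main theorem of Liu et al. [1, Theorem 3.1] concerns this step. If $L$ is the logistic loss, their routine turns $w$ into an integer vector $w^+$ with

$$L(w^+)-L(w)\le\sqrt{n\sum_{i=1}^n\sum_{j=1}^p l_i^2x_{ij}^2\,u_j(1-u_j)}.\tag{1}$$

Here $u_j$ is the fractional part of $w_j$, and $l_i$ is a local Lipschitz constant. This bound benefits from nearly integer coefficients. It gains nothing from correlated features or from the smoothness of the loss.

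Smoothness is easy to exploit with derandomized independent rounding, and discrepancy theory can exploit correlation. The difficulty is to use correlation without giving up the factors $u_j(1-u_j)$. Taking the better of two separate bounds does not suffice, since both can be far too large on the same dataset (Section 4.1).

Our method, EdgeRound, has three steps. (1) It bounds the loss by a quadratic. (2) It splits the cost of rounding into a shared budget and a private charge for each coefficient. (3) It repeatedly forces a coefficient to an integer and repairs the damage using the coefficients that remain fractional.

**Contributions**: We give a rounding theorem that strengthens (1) on every instance (Theorem 3.1). We prove that its hypothesis, a condition on one coefficient at a time, is also necessary (Theorem 3.2). We derive an effective-dimension bound (Corollary 3.3) and lower bounds for the constants and for the rate in $m$ (Proposition 4.1).

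## 2 Related Work

*Rounding for risk scores:* Sequential rounding appears in RiskSLIM [2]. We know of no later improvement of (1) in this literature, and a follow-up on mortality scores [3] refers back to it. The method of conditional expectations [4], applied to a quadratic upper bound on the loss, routinely gives the bound $\frac18\sum_{i,j}x_{ij}^2u_j(1-u_j)$. We treat this *independent-rounding bound* as known.

*Discrepancy-based approaches:* Harshaw et al. [6] gave a sharp analysis of the Gram–Schmidt walk [5]. In our normalization, if $N\succ0$ has diagonal entries at most 1, the walk produces an unbiased rounding with covariance at most $\frac14N^{-1}$. Sao et al. [7] deterministically round with squared error at most $\frac14\operatorname{rank}(A)\max_j\|a_j\|^2$, for a matrix $A$ with columns $a_j$. Neither bound depends on $u$, and both are special cases of our results. The proof of the Komlós conjecture [8] gives a strong bound on the largest row error, also independent of $u$.

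*Approaches for unequal marginals:* The closest work is that of Rao and Zhang [9], who showed that the walk can be much worse than independent rounding when $u$ is far from $\frac12$. Their algorithm matches the better of the two guarantees in operator norm, up to a constant factor. Ercan [10] proves Gaussian comparisons for all convex costs. For a related sampling problem, his Theorem 1.6 gives a variance bound with a shared term and a residual term, with constants 2.038 and 5.569. Dyadic arguments like his may also give our Corollary 3.3(b) up to a constant factor. Our main result is an exact characterization, so it leaves no room for such a factor.

*Tools we borrow:* One of our quadratic bounds is due to Jaakkola and Jordan [11]. Charging successive steps to orthogonal subspaces follows [5, 6]. Our repair loop is the inner loop of active-set least squares [12]. Recentering, and passing from individual roundings to a distribution by duality, appear in [13].

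## 3 Methodology

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $x_i\in\mathbb R^p$ and $y_i\in\{\pm1\}$, with any intercept included among the features. Write

$$g(z)=\log(1+e^{-z}),\qquad L(w)=\sum_{i=1}^n g(y_ix_i^Tw),\qquad u_j=w_j-\lfloor w_j\rfloor .$$

The *cell* of $w$ is $\prod_j[\lfloor w_j\rfloor,\lceil w_j\rceil]$, and a *rounding* of $w$ is a vertex of its cell. Roundings preserve zero coefficients and box constraints with integer limits.

As in [1], let $l_i=1/(1+\exp(y_ix_i^T\gamma_i))$, where $\gamma_i$ minimizes $y_ix_i^Tv$ over $v$ in the cell. We write $e_j$ for the $j$th unit vector and $\preceq$ for the semidefinite order.

> **Algorithm 1** EdgeRound
>
> **Input:** a dataset, coefficients $w$, an admissible profile $M$ (Section 3.1), and a sparsity penalty $\lambda\ge0$ (default 0).
> **Output:** a rounding $w^+$ of $w$.
>
> 1. Build the quadratic $Q$ in (4).
> 2. Solve Problem (5) for $(S,b,f)$.
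> 3. Return the output of Algorithm 2, KickAndRepair (Appendix A).

### 3.1 Variance Profiles

A *profile* is a matrix-valued function

$$M(u)=\Sigma+\sum_{j=1}^pF_j(u_j),$$

where $\Sigma\succeq0$ and each $F_j$ maps $[0,1]$ to symmetric $p\times p$ matrices. We require that $F_j(0)=F_j(1)=0$ and that $t\mapsto\xi^TF_j(t)\xi$ be concave for every $\xi$. In particular, $F_j(t)\succeq0$. The profile is *admissible* if

$$t(1-t)\,e_je_j^T\preceq\Sigma+F_j(t)\qquad\text{for all }j\text{ and all }t\in[0,1].\tag{2}$$

The left side is the covariance of unbiased rounding when only coefficient $j$ is fractional. Thus (2) tests the profile only on edges of the cube. Here are three admissible profiles.

- *Independent:* $\Sigma=0$ and $F_j(t)=t(1-t)e_je_j^T$. This is the variance in (1).
- *Shared:* $F_j=0$ and $\Sigma=\frac14N^{-1}$, where $N\succ0$ and $N_{jj}\le1$. This is the bound of [6].
- *Mixed:* any $\Sigma\succeq0$, with $F_j(t)=t(1-t)(e_je_j^T-4\Sigma)_+$, where $(\cdot)_+$ is the positive part of a symmetric matrix. This family contains the first two.

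### 3.2 Quadratic Upper Bound on the Loss

Let $z_i=y_ix_i^Tw$ and $V_i=x_i^TM(u)x_i$. Define

$$\varepsilon_i=\min\Big\{\Delta(z_i,V_i),\ \tfrac12l_i\sqrt{V_i},\ \tfrac12l_iV_i\Big\},\qquad \Delta(z,V)=\log\frac{\cosh\big(\tfrac12\sqrt{z^2+V}\big)}{\cosh(z/2)}.\tag{3}$$

Lemma B.1 shows that $\Delta(z,V)\le V/8$. It also constructs convex quadratics $q_i(\tau)=\alpha_i+\beta_i\tau+c_i\tau^2$ that bound the change in the $i$th loss term and satisfy $\alpha_i+c_iV_i=\varepsilon_i$. On the cell, set

$$Q(v)=\sum_{i=1}^nq_i\big(y_ix_i^T(v-w)\big)+\lambda\sum_{j=1}^p\min(1,|v_j|).\tag{4}$$

The last sum is affine on the cell and equals $\|v\|_0$ at its vertices. Hence $Q(v)$ is $\|Av\|^2$ plus an affine function, where $A=(\sum_ic_ix_ix_i^T)^{1/2}$.

### 3.3 Splitting the Cost

Let $a_j=Ae_j$ and $\rho_j=\min(u_j,1-u_j)$. With $j$ ranging over the fractional coefficients, we solve

$$\min_{S\succeq0,\ f_j\ge0,\ b_j}\ \operatorname{tr}S+\sum_j\rho_jf_j\quad\text{such that}\quad b_jb_j^T\preceq S,\quad(a_j-b_j)(a_j-b_j)^T\preceq S+f_jI.\tag{5}$$

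By Schur complements, this is a semidefinite program. It is feasible and has compact sublevel sets, so the minimum is attained. The matrix $S$ is the shared budget. The private charge $f_j$ can be spent when coefficient $j$ goes to its farther integer.

### 3.4 "Kick and Repair" Search for Integer Solutions

Each round first minimizes $Q$ plus the private charges over the current face of the cell. It then picks any fractional coefficient $j$ and moves so as to cancel $b_j$. If the move reaches a smaller face, the shared budget pays for it. Otherwise, we *kick* coefficient $j$ to its farther integer and also spend $f_j$. Finally, we *repair* the part of the error that the remaining fractional coefficients can absorb.

**Theorem 3.1.** *Let $M$ be an admissible profile. For every dataset and every $w\in\mathbb R^p$, EdgeRound returns a rounding $w^+$ with*

$$L(w^+)-L(w)\le\sum_{i=1}^n\varepsilon_i\le\sum_{i=1}^n\min\Big\{\frac{V_i}8,\ \frac{l_i\sqrt{V_i}}2\Big\},\qquad V_i=x_i^TM(u)x_i.\tag{6}$$

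*More generally, when run with penalty $\lambda\ge0$, it returns a rounding with*

$$L(w^+)+\lambda\|w^+\|_0\le L(w)+\lambda\sum_j\min(1,|w_j|)+\sum_i\varepsilon_i.\tag{7}$$

*The algorithm is deterministic. If $k$ coefficients are fractional, it solves one semidefinite program, at most $k$ convex quadratic programs, and at most $2k$ least-squares problems.*

The hypothesis of admissibility cannot be weakened.

**Theorem 3.2.** *For a profile $M$, the following are equivalent.*

*(a) $M$ is admissible.*

*(b) Every $w$ has a random rounding $w^+$ with $\mathbb Ew^+=w$ and $\operatorname{Cov}(w^+)\preceq M(u)$.*

*(c) For every dataset and every $w$, some rounding satisfies $L(w^+)-L(w)\le\frac18\sum_ix_i^TM(u)x_i$.*

With a multiplier $m>0$, we round $mw$ using the features $x_i/m$. The resulting score has loss $L(w^+/m)$.

**Corollary 3.3.** *(a) With the independent profile, the bound (6) is at most half of the bound (1).*

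*(b) Let $X\ne0$ be the feature matrix and $R^2=\max_j\sum_ix_{ij}^2$. Let $D$ be diagonal with $D_{jj}=\operatorname{dist}(mw_j,\mathbb Z)$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $D^{1/2}X^TXD^{1/2}/R^2$. With an explicit profile, EdgeRound returns a rounding $w^+$ of $mw$ with*

$$L(w^+/m)-L(w)\le\frac{R^2d_{\rm eff}}{8m^2},\qquad d_{\rm eff}=\sum_r\frac{\mu_r}{1+\mu_r}\le\min\{\operatorname{rank}X,\ \operatorname{tr}D\}.$$

For binary features, $R^2\le n$. Running both profiles and keeping the better score gives both guarantees.

**Note.** *The continuous model need not be sparse.* In (7), a coefficient with $|w_j|<1$ is charged only $\lambda|w_j|$. Thus a dense $\ell_1$-penalized solution can be turned into a score for the $\ell_0$-penalized objective of [2]. Many $u_j$ may be close to 0 or 1 in this setting, so the dependence on $u$ matters.

## 4 Comparisons

We answer two questions by exact calculation. (1) How much smaller can the new bound be than earlier ones? (§4.1) (2) Can its constants be improved? (§4.2) The proofs are in Appendix D.

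### 4.1 Bound Quality

Fix an integer $q\ge2$ and take $p=q^2$ binary features. The basic design has one row $e_j$ for each $j$, and $q$ rows of all ones. Repeat it $\nu$ times, with labels for which the loss is minimized at $w_j=1/(qm)$ for all $j$. Table 1 compares the guarantees for rounding $mw$.

| Guarantee | Value, in units of $\nu/(8m^2)$ |
|---|---|
| FasterRisk bound (1) | at least $(4-o(1))\,mq^2$ |
| Rank bound [7] | $q^2(q+1)/4$ |
| Independent-rounding bound | $q^2-1$ |
| Gram–Schmidt walk bound [6], best $N$ | at least $q^2/4$ |
| **Corollary 3.3(b)** | **at most $2q+1$** |
| Loss increase of the best rounding | $q-1+o(1)$ |

*Table 1: Limits are as $m\to\infty$. Earlier squared-error bounds are converted to loss bounds using $g''\le\frac14$.*

The new bound has the correct order, $\sqrt p$. Each earlier bound in the table has order at least $p$.

### 4.2 Tightness

**Proposition 4.1.** *(a) For every $z$ and $V>0$, there is an instance with $|z_i|=|z|$ and $V_i=V$ under the independent profile on which every rounding increases the loss by exactly $\sum_i\Delta(z_i,V_i)$.*

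*(b) No rounding method guarantees $c$ times the bound (1) for a constant $c<\frac12$.*

*(c) Fix integers $p\ge2$ and $C\ge1$. For features in $[-1,1]$, $w\neq0$ and $m=C/\|w\|_\infty$, EdgeRound gives points in $[-C,C]$ and a loss increase of at most $U=n(p-1)/(32m^2)$. On a sequence of such instances, every integer vector in $[-C,C]^p$, with every multiplier, increases the loss by at least*

$$(1-o(1))\,\frac{C^2}{C^2+p-1}\,U.$$

For five features and points in $[-5,5]$, the last fraction is $25/29$. Even an exhaustive search over scores and multipliers would therefore improve this worst-case guarantee only slightly.

## 5 Conclusion

A rounding guarantee built from a shared term and concave private terms can be verified one coefficient at a time. EdgeRound attains every guarantee that passes this check. This strengthens the FasterRisk theorem and contains the independent-rounding and Gram–Schmidt walk covariance bounds with their exact constants.

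# Appendix

## A Additional Algorithms

Fix the integer coordinates of $w$, and translate or reflect the other $k$ coordinates so that the cell is $[0,1]^k$ and $w=\rho\in(0,\frac12]^k$. Reflecting coordinate $j$ replaces $(a_j,b_j)$ by $(-a_j,-b_j)$, which preserves (5). We use the following notation.

- $J(v)$ is the set of fractional coordinates of $v$.
- The *face of $v$* consists of the points of the cube that agree with $v$ outside $J(v)$.
- $\Pi_J$ is the orthogonal projection onto $\operatorname{span}\{a_j:j\in J\}$, with $\Pi_\emptyset=0$.
- $G_J(v)=Q(v)+\sum_{j\in J}f_jv_j$.
- $\operatorname{Slide}(v,d)=v+td$, for the largest $t\in[0,1]$ that keeps this point in the cube.

> **Algorithm 2** KickAndRepair
>
> **Input:** $Q$, $\rho$, and a feasible point $(S,b,f)$ of (5).
> **Output:** a vertex of $[0,1]^k$.
>
> 1. Set $v\leftarrow\rho$.
> 2. If $J(v)=\emptyset$, return $v$.
> 3. Replace $v$ by a minimizer of $G_{J(v)}$ on the face of $v$. Set $J\leftarrow J(v)$. If $J=\emptyset$, return $v$. ▷ *Recenter*
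> 4. Pick $j\in J$. Find $d$ supported on $J$ with $Ad=\Pi_Jb_j$. Set $v'\leftarrow\operatorname{Slide}(v,-d)$.
> 5. If $J(v')=J$, set $v'_j\leftarrow1$. ▷ *Kick*
> 6. While $\Pi_{J(v')}A(v'-v)\ne0$: find $d'$ supported on $J(v')$ with $Ad'=\Pi_{J(v')}A(v'-v)$, and set $v'\leftarrow\operatorname{Slide}(v',-d')$. ▷ *Repair*
> 7. Set $v\leftarrow v'$ and go to Line 2.

## B Theoretical Upper Bound for EdgeRound

To prove Theorem 3.1, we need four lemmas. The first builds the quadratic, and the second bounds the value of (5). The last two analyze Algorithm 2. Lemmas B.2–B.4 hold for any matrix $A$ and any $Q(v)$ equal to $\|Av\|^2$ plus an affine function.

**Lemma B.1** (Quadratic bound). *We have $\Delta(z,V)\le V/8$. For each $i$, there is a quadratic $q_i(\tau)=\alpha_i+\beta_i\tau+c_i\tau^2$ with $c_i\ge0$ and $\alpha_i+c_iV_i=\varepsilon_i$ such that*

$$g(z_i+\tau)-g(z_i)\le q_i(\tau)$$

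*whenever $\tau=y_ix_i^T(v-w)$ for some $v$ in the cell.*

*Proof.* We drop the index $i$ and give one quadratic for each term in (3).

Write $g(z)=\log2-z/2+h(z^2)$, where $h(s)=\log\cosh(\sqrt s/2)$. The derivative $h'(s)=\tanh(\sqrt s/2)/(4\sqrt s)$ is positive and decreasing, with $h'(0)=\frac18$. Thus $h$ is concave, and $\Delta(z,V)=h(z^2+V)-h(z^2)\le V/8$. The tangent to $h$ at $z^2+V$ gives the bound of [11]:

$$g(z+\tau)-g(z)\le\Delta(z,V)-\tau/2+h'(z^2+V)\,(2z\tau+\tau^2-V).$$

On the interval of margins attained in the cell, $-l\le g'\le0$. For $V>0$, it follows that

$$g(z+\tau)-g(z)\le\frac l2(|\tau|-\tau)\le\frac l2\Big(\frac{\tau^2+V}{2\sqrt V}-\tau\Big).$$

On the same interval, $g''=|g'|(1-|g'|)\le l$, so

$$g(z+\tau)-g(z)\le g'(z)\tau+l\tau^2/2.$$

The three values of $\alpha+cV$ are $\Delta(z,V)$, $l\sqrt V/2$ and $lV/2$. Choose the quadratic with the smallest value, using the first when $V=0$. ∎

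For $T\succeq0$, let $\mathcal E(T)=\{b:bb^T\preceq T\}$. This is the image of the unit ball under $T^{1/2}$. It is compact, convex and symmetric, with support function $\xi\mapsto\sqrt{\xi^TT\xi}$.

**Lemma B.2** (Splitting). *If $M$ is admissible, the value of (5) is at most $\operatorname{tr}(AM(u)A^T)$.*

*Proof.* Let $S_0=A\Sigma A^T$, and fix a fractional coordinate $j$. The function $\phi_j(t)=\operatorname{tr}(AF_j(t)A^T)$ is concave and nonnegative. It therefore has a supporting line $(1-t)\kappa^0+t\kappa^1$ at $u_j$, with $\kappa^0,\kappa^1\ge0$. Put $\kappa_j=\min(\kappa^0,\kappa^1)$ and $f_j=|\kappa^1-\kappa^0|$. Then

$$\kappa_j+\rho_jf_j\le\phi_j(u_j).\tag{8}$$

Since $AF_j(t)A^T\preceq\phi_j(t)I$, condition (2) implies that, for each unit vector $\xi$ and each $t\in(0,1)$,

$$(\xi^Ta_j)^2\le\frac{\xi^TS_0\xi+\kappa^0}{t}+\frac{\xi^TS_0\xi+\kappa^1}{1-t}.$$

Taking the infimum over $t$ gives

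$$|\xi^Ta_j|\le\sqrt{\xi^TS_0\xi+\kappa^0}+\sqrt{\xi^TS_0\xi+\kappa^1}.$$

Support functions add under Minkowski sums. Hence $a_j\in\mathcal E(T)+\mathcal E(T+f_jI)$, where $T=S_0+\kappa_jI$.

We claim that $\kappa_jI$ can be replaced by a matrix of rank at most one. That is, for some unit vector $\xi_j$,

$$a_j\in\mathcal E(\widetilde T)+\mathcal E(\widetilde T+f_jI),\qquad\widetilde T=S_0+\kappa_j\xi_j\xi_j^T.\tag{9}$$

This is clear if $\kappa_j=0$ or $a_j=0$. Otherwise $T\succ0$. Choose $\theta\ge1$ so that $\theta a_j$ lies on the boundary of $\mathcal E(T)+\mathcal E(T+f_jI)$, and let $\xi_j$ be an outer unit normal there. Each summand of $\theta a_j$ must maximize the inner product with $\xi_j$ over its ellipsoid, so

$$\theta a_j=\frac{T\xi_j}{\sqrt{\xi_j^TT\xi_j}}+\frac{(T+f_jI)\xi_j}{\sqrt{\xi_j^T(T+f_jI)\xi_j}}.$$

Because $\widetilde T\xi_j=T\xi_j$, the same formula holds with $\widetilde T$ in place of $T$. By Cauchy–Schwarz, its two terms then lie in $\mathcal E(\widetilde T)$ and $\mathcal E(\widetilde T+f_jI)$. Dividing by $\theta$ proves (9).

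Let $b_j$ be the first summand in (9), and set $S=S_0+\sum_j\kappa_j\xi_j\xi_j^T$. Then $(S,b,f)$ is feasible. By (8), its value is

$$\operatorname{tr}S_0+\sum_j(\kappa_j+\rho_jf_j)\le\operatorname{tr}S_0+\sum_j\phi_j(u_j)=\operatorname{tr}(AM(u)A^T).\qquad∎$$

**Lemma B.3** (Repair). *Let $r$ be the value of $A(v'-v)$ just before Line 6. The loop in Line 6 terminates and changes no integer coordinate. When it ends,*

$$\|A(v'-v)\|\le\|(I-\Pi_{J(v')})r\|.$$

*Proof.* Integer coordinates do not change, because $d'$ is supported on $J(v')$. Write $\eta=A(v'-v)$ and $\Pi=\Pi_{J(v')}$ for the current values. We show by induction that, for some $\alpha\in[0,1]$,

$$\Pi\eta=\alpha\Pi r\qquad\text{and}\qquad\|(I-\Pi)\eta\|\le\|(I-\Pi)r\|.\tag{10}$$

Initially this holds with $\alpha=1$. A pass with step length $t$ produces $\eta'=\eta-t\Pi\eta$ and a projection $\Pi'$ whose range lies in that of $\Pi$. With $\alpha'=(1-t)\alpha$, we have $\Pi\eta'=\alpha'\Pi r$, and so $\Pi'\eta'=\alpha'\Pi'r$. Also,

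$$\begin{aligned}\|(I-\Pi')\eta'\|^2&=\|(I-\Pi)\eta\|^2+\alpha'^2\|(\Pi-\Pi')r\|^2&&\textit{(orthogonality)}\\&\le\|(I-\Pi)r\|^2+\|(\Pi-\Pi')r\|^2&&\textit{(induction hypothesis)}\\&=\|(I-\Pi')r\|^2.\end{aligned}$$

This proves (10). A pass with $t<1$ makes another coordinate an integer, and a pass with $t=1$ ends the loop. At the end $\Pi\eta=0$, so (10) gives the claim. ∎

**Lemma B.4** (Rounding a quadratic). *For any feasible point of (5), Algorithm 2 returns a rounding with*

$$Q(w^+)\le Q(w)+\operatorname{tr}S+\sum_j\rho_jf_j.$$

*Proof.* Define the potential

$$\Psi(v)=G_{J(v)}(v)+\operatorname{tr}(\Pi_{J(v)}S).$$

Initially $\Psi$ is at most the claimed bound, and at a vertex it equals $Q$. We show that it does not increase.

*Recentering.* Line 3 minimizes $G_{J(v)}$ and can only shrink $J(v)$. Shrinking this set removes nonnegative terms from $\Psi$. Thus $\Psi$ does not increase.

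After Line 3, $v$ minimizes $G_J$ on its own face and lies in the relative interior of that face. The gradient along the face therefore vanishes, and

$$G_J(v')=G_J(v)+\|A(v'-v)\|^2\qquad\text{for all }v'\text{ in the face of }v.\tag{11}$$

*Kicking.* Let $\chi=1$ if Line 5 changes $v'_j$, and let $\chi=0$ otherwise. We claim that the vector $r$ of Lemma B.3 satisfies

$$r=\Pi_Jc\qquad\text{for some }c\in\mathcal E(S+\chi f_jI).\tag{12}$$

If $\chi=0$, take $c=-tb_j$, where $t\in[0,1]$ is the step length in Line 4. If $\chi=1$, that step made no coordinate an integer. Hence $t=1$, and the kick has size $\zeta=1-(v_j-d_j)\in(0,1)$. Since $\Pi_Ja_j=a_j$, we can take

$$c=-b_j+\zeta a_j=(1-\zeta)(-b_j)+\zeta(a_j-b_j).$$

This is a convex combination of two points of $\mathcal E(S+f_jI)$, which proves (12).

*Repairing.* Now let $v'$ be the point after Line 6, and let $P=\Pi_J-\Pi_{J(v')}$, an orthogonal projection. Lemma B.3 and (12) give $\|A(v'-v)\|\le\|Pc\|$. If $Pc\ne0$, put $\xi=Pc/\|Pc\|$. Then

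$$\|Pc\|^2=(\xi^Tc)^2\le\xi^TS\xi+\chi f_j\le\operatorname{tr}(PS)+\chi f_j.\tag{13}$$

The resulting bound also holds if $Pc=0$. When $\chi=1$ we have $v'_j=1$, so the term $f_jv'_j=f_j$ is absent from $\Psi(v')$. Therefore

$$\begin{aligned}\Psi(v')&\le G_J(v')-\chi f_j+\operatorname{tr}(\Pi_JS)-\operatorname{tr}(PS)&&\textit{(definition of }\Psi\textit{)}\\&=\Psi(v)+\|A(v'-v)\|^2-\chi f_j-\operatorname{tr}(PS)&&\textit{(Equation 11)}\\&\le\Psi(v).&&\textit{(Inequality 13)}\end{aligned}$$

Lines 4 and 5 together make at least one more coordinate an integer, so there are at most $k$ rounds. ∎

The rank bound of [7] is the case $f=0$, $b_j=a_j/2$ and $S=\frac14\max_j\|a_j\|^2\,\Pi_{\{1,\dots,k\}}$.

*Proof of Theorem 3.1.* We combine the lemmas:

$$\begin{aligned}L(w^+)-L(w)+\lambda\|w^+\|_0&\le Q(w^+)&&\textit{(Lemma B.1)}\\&\le Q(w)+\operatorname{tr}(AM(u)A^T)&&\textit{(Lemmas B.2 and B.4)}\\&=\sum_i(\alpha_i+c_iV_i)+\lambda\sum_j\min(1,|w_j|).\end{aligned}$$

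Since $\alpha_i+c_iV_i=\varepsilon_i$, this is (7). Taking $\lambda=0$ gives (6).

Each round solves one quadratic program. Each execution of Lines 4–5, and each repair pass with $t<1$, fixes a coordinate, so together they use at most $k$ least-squares solves. There is at most one further repair pass per round. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.*

*(a) ⇒ (b).* Consider all pairs $(\mathbb E\eta,\ \mathbb E\eta\eta^T+Z)$, where $w+\eta$ is a random rounding of $w$ and $Z\succeq0$. They form a closed convex set, since it is the sum of a polytope and a closed cone.

Suppose $(0,M(u))$ is not in this set. By separation, there are a vector $c$ and a symmetric matrix $H$ such that

$$c^T\eta+\eta^TH\eta+\operatorname{tr}(HZ)>\operatorname{tr}(HM(u))$$

for every rounding $w+\eta$ and every $Z\succeq0$. Scaling $Z$ shows that $H\succeq0$. Apply Lemmas B.2 and B.4 with $A=H^{1/2}$ and $Q(v)=c^T(v-w)+\|A(v-w)\|^2$. They produce a rounding that violates the inequality at $Z=0$, a contradiction.

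*(b) ⇒ (c).* Take expectations in $g(z+\tau)\le g(z)+g'(z)\tau+\tau^2/8$ and sum over the samples. Some rounding has loss at most the expectation.

*(c) ⇒ (a).* Fix $j$, $t\in(0,1)$ and a test vector $\xi$ for (2). The case $\xi_j=0$ is trivial, so rescale to $\xi_j=1$.

For a large integer $\nu$, let $\theta=4/\nu$. Take $n=2\nu$ samples, all with feature vector $\theta\xi$, and give $\nu+1$ of them positive labels. Since $n\theta^2/8=\theta$,

$$L(se_j)=n\log2-\theta s+n\,h(\theta^2s^2)=n\log2-\theta s(1-s)+O(\theta^3)$$

for $s\in[0,1]$. Thus both roundings of $w=te_j$ increase the loss by $\theta t(1-t)+O(\theta^3)$. The bound in (c) equals $\theta\,\xi^T(\Sigma+F_j(t))\xi$. Dividing by $\theta$ and letting $\nu\to\infty$ gives (2). ∎

*Proof of Corollary 3.3.*

(a) Here $V_i=\sum_jx_{ij}^2u_j(1-u_j)$. By Cauchy–Schwarz, $\frac12\sum_il_i\sqrt{V_i}\le\frac12\sqrt{n\sum_il_i^2V_i}$.

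(b) Put

$$N=X^TX/R^2,\qquad B=D^{1/2}ND^{1/2},\qquad K=D^{1/2}(I+B)^{-1}D^{1/2}.$$

Then $N_{jj}\le1$ and $(I-KN)D=K$. Define a profile by

$$\Sigma=KNK,\qquad F_j(t)=\min(t,1-t)\,r_jr_j^T,\qquad r_j=(I-KN)e_j.$$

To check (2), fix $\xi$ and write $\sigma^2=\xi^T\Sigma\xi$. Since $e_j=KNe_j+r_j$, Cauchy–Schwarz gives $|\xi_j|\le\sigma+|\xi^Tr_j|$. With $\tau=\min(t,1-t)>0$, a second application gives

$$t(1-t)\xi_j^2\le\tau(1-\tau)\Big(\frac{\sigma^2}{\tau}+\frac{(\xi^Tr_j)^2}{1-\tau}\Big)\le\sigma^2+\tau(\xi^Tr_j)^2.$$

So the profile is admissible. At the fractional parts $u$ of $mw$,

$$M(u)=KNK+(I-KN)D(I-NK)=KNK+K(I-NK)=K.$$

Hence $\sum_iV_i=R^2\operatorname{tr}(NK)/m^2=R^2d_{\rm eff}/m^2$, and (6) applies. Finally, $d_{\rm eff}\le\operatorname{rank}B\le\operatorname{rank}X$ and $d_{\rm eff}\le\operatorname{tr}B\le\operatorname{tr}D$. ∎

## D Details of the Comparisons

We use the following construction twice. Suppose $e^{x^Tw}$ is rational for every row $x$ of a design. After repeating all rows a suitable common number of times, we can label a fraction exactly $1/(1+e^{-x^Tw})$ of the copies of $x$ as positive. Then $\nabla L(w)=0$, so $w$ minimizes $L$. We call these labels *calibrated*.

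### D.1 Table 1

The basic design $X_0$ has $X_0^TX_0=I+q\mathbf 1\mathbf 1^T$. Let $m\to\infty$ through values with $e^{1/(qm)}$ rational, and use calibrated labels. Every fractional part is $1/q$.

*Best rounding.* By Taylor's theorem, a rounding with $s$ ones costs

$$\|X_0(w^+-mw)\|^2+o(1)=s(1-2/q)+1+q(s-q)^2+o(1)$$

in the units of the table. The main term is minimized at $s=q$, where it equals $q-1$.

*Earlier bounds.* Each column of $X_0$ has squared norm $q+1$, and the rank is $q^2$. This gives the rank bound. The independent-rounding bound is $q^2(q+1)\cdot\frac1q(1-\frac1q)=q^2-1$. A shared profile has $\Sigma_{jj}\ge\frac14$, so $\operatorname{tr}(X_0^TX_0\Sigma)\ge q^2/4$. In (1), $l_i\to\frac12$ and $n=\nu(q^2+q)$, which gives

$$(4+o(1))\,m\sqrt{(q^2+q)(q^2-1)}\ge(4-o(1))\,mq^2.$$

*Our bound.* We have $R^2=\nu(q+1)$. All but one of the $\mu_r$ equal $1/(q(q+1))$, so $d_{\rm eff}\le2-1/q$. Thus $R^2d_{\rm eff}/\nu\le2q+1$.

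### D.2 Proof of Proposition 4.1

(a) Let $s=\sqrt{z^2+V}$. Take two samples with feature vector $x=(2s,-s)$ and opposite labels, and let $w=(\frac{z+s}{2s},1)$. Then $x^Tw=z$ and $V_i=s^2-z^2=V$. The loss is $L(v)=2\log2+2h((x^Tv)^2)$. The two roundings have $x^Tw^+=\pm s$, so each increases the loss by $2\Delta(z,V)$.

(b) Take $z=0$ in (a). The increase is $2\log\cosh(s/2)\ge s-2\log2$, while the bound (1) is at most $2s$. Let $s\to\infty$.

(c) One coordinate of $mw$ equals $\pm C$. The independent profile therefore gives $V_i\le(p-1)/(4m^2)$, which proves the upper bound.

For the lower bound, let $w=(2C\delta,\delta,\dots,\delta)$, where $\delta\downarrow0$ with $e^\delta$ rational. Then $m=1/(2\delta)$ and $U=n(p-1)\delta^2/8$. Use all rows in $\{\pm1\}^p$, with calibrated labels.

Consider any score $v/m'$ with $v\in\{-C,\dots,C\}^p$, and write $1/m'=(2-\theta)\delta$. If $\theta\le0$, each of its last $p-1$ coordinates differs from $\delta$ by at least $\delta$. If $\theta>0$, the first coordinate is off by at least $C\theta\delta$, and each other coordinate is off by at least $\max(1-\theta,0)\delta$. Minimizing over $\theta$ gives

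$$\|v/m'-w\|^2\ge r^2:=\frac{C^2(p-1)}{C^2+p-1}\,\delta^2.$$

On the ball of radius $r$ around $w$, the Hessian of $L$ is $(1+o(1))\,nI/4$. The loss on the boundary of this ball thus exceeds $L(w)$ by $(1+o(1))\,nr^2/8$. Since $L$ is convex and minimized at $w$, the same lower bound holds outside the ball. ∎

## E Discussion of Limitations

Theorem 3.2 identifies all valid profiles. It does not say that EdgeRound finds the best rounding of each dataset, and bounds of other forms can be smaller on particular designs. Our covariance statement controls second moments only, whereas [5, 6, 10] also control tails. The operation counts assume exact solutions of the convex subproblems, although a feasible point of (5) within $\epsilon$ of optimal adds only $\epsilon$ to the bound. We report no experiments.

Concavity cannot simply be removed from the definition of a profile. For $p\ge5$, take $\Sigma=\frac1p(I+\mathbf 1\mathbf 1^T)^{-1}$. Set $F_j(t)=0$ for $t\le\frac1{2p}$ and $F_j(t)=t(1-t)e_je_j^T$ otherwise. Then (2) holds. At $u_j=\frac1{2p}$, however, the coordinate sum of an unbiased rounding is an integer with half-integer mean, so its variance is at least $\frac14>\mathbf 1^T\Sigma\mathbf 1$. We do not know whether validity on edges suffices for general concave bounds that are not sums over coefficients.
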